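# Weakly Supervised Disentanglement from Anonymous Pairs, with Sharp Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision can guarantee that a generative model disentangles the factors behind its data. Shu et al. (2020) proved this for pairs annotated with the factors they share or compare. Locatello et al. (2020) removed the annotation from match pairs, assuming independent continuous factors, a smooth generator, and a known number of changes. We show that these assumptions are unnecessary. For measurable invertible generators and dependent factors, discrete or continuous, under mild support conditions, anonymous match pairs guarantee full disentanglement exactly when each factor is sometimes shared while any given other factor is resampled. Anonymous rank pairs identify every factor that is ever used in a comparison. For continuous factors we also analyze approximate matching of match pairs. With independent factors, a total variation error $\varepsilon$ causes a worst-case disentanglement error between $\varepsilon/\delta$ and $300\,\varepsilon/\delta$, where $\delta$ is the separation margin of the supervision, however many factors there are.

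## 1 Introduction

An image can often be described by a few factors, such as the shape, color and position of an object. A disentangled representation assigns a separate code to each factor. Since independent samples do not determine such a representation (Locatello et al., 2019), much recent work uses related pairs of samples.

Shu et al. (2020) gave this approach a theoretical foundation. Their main theorem says that exact distribution matching under labeling, match pairing or rank pairing of a *known* set of factors makes the corresponding codes consistent. Their calculus then combines several annotated datasets to obtain full disentanglement.

The annotation is often unavailable. Two video frames do not record which factors changed, and a person who prefers one item to another rarely names the criterion. Locatello et al. (2020) treat unannotated match pairs for smooth models with independent continuous factors. Later results allow dependence, but retain smoothness and use either known views or a different mechanism for generating pairs (Appendix A). All of these results assume exact matching or exact optimization.

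Our contributions are as follows.

1. We develop a calculus of neighbors, which recovers coordinates from comparisons among three observations and uses no derivatives.
2. We prove that anonymous match pairing guarantees full disentanglement under a necessary and sufficient separation condition. The learner need not know the sharing patterns, their frequencies, or the number of factors.
3. We prove a corresponding guarantee for rank pairing with a hidden criterion.
4. We give a dimension-free error bound for approximate matching with continuous factors. For independent factors it is optimal up to an absolute constant, for every separating distribution of patterns.

## 2 From Annotated to Anonymous Distribution Matching

A *model* $(p,g,e)$ consists of a probability law $p$ on $\mathbb R^n$, a Borel generator $g$ into a Euclidean observation space, and a Borel encoder $e$ with $e(g(s))=s$ for $p$-almost every $s$.

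The oracle has factors $S_1,\dots,S_n$, observation law $\mu$, and encoder $x\mapsto s(x)$. The learner has codes $Z_1,\dots,Z_{\hat n}$, observation law $\hat\mu$, and encoder $x\mapsto z(x)$. Hats always refer to the learner. We write $\setminus i$ for all indices other than $i$.

Let $P_I(y,\cdot)$ be the conditional law of the observation given $S_I=s_I(y)$, in a version that depends only on $s_I(y)$. An *$I$-pair* has law $\mu(dy)P_I(y,dx)$. Its members share $S_I$ and are conditionally independent given $S_I$. This is the match pair of Shu et al.

In **anonymous match pairing**, a set $I\subseteq[n]$ is drawn with probability $w_I$, an $I$-pair is generated, and $I$ is discarded. The observed law is
$$M(dy,dx)=\mu(dy)\,T(y,dx),\qquad T=\sum_I w_IP_I .$$
Sets with $w_I>0$ are called *patterns*.

In **anonymous rank pairing**, $X,X'$ are independent observations and an index $i$ is drawn independently with probability $w_i$. We observe only $(X,X',\mathbf 1\{s_i(X)\le s_i(X')\})$.

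In both cases the learner generates data by the same procedure, using its own weights $\hat w$.

## 3 Defining Approximate Disentanglement

### 3.1 The Hypothesis Class

Let $\mathcal H$ contain the models, of any finite latent dimension, that satisfy the following conditions. Here $p_i$ is the law of $S_i$.

- **(H1)** No factor is constant, and $p\ll p_1\otimes\cdots\otimes p_n$.
- **(H2)** If $p_i$ has an atom, the conditional law of $S_i$ given $S_{\setminus i}$ is almost surely equivalent to $p_i$.
- **(H3)** A random variable that is almost surely a function of $S_A$, and also of $S_B$, is almost surely a function of $S_{A\cap B}$.

These conditions concern only null sets, so they allow arbitrarily strong correlations. They hold for every law equivalent to a product of nondegenerate laws. They also hold for densities that are positive exactly on an open zig-zag connected set (Appendix B.1). We call a model *continuous* if every $p_i$ is atomless. The generator need only be measurable throughout.

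### 3.2 Consistency and Restrictiveness Errors

Suppose $\hat n=n$, and let $\pi$ be a permutation. The encoder's errors at factor $k$ are
$$
\begin{aligned}
c_k&=\Pr[z_{\pi(k)}(X)\ne z_{\pi(k)}(X')] &&\text{for an oracle }\{k\}\text{-pair},\\
r_k&=\Pr[z_{\setminus\pi(k)}(X)\ne z_{\setminus\pi(k)}(X')] &&\text{for an oracle }(\setminus k)\text{-pair}.
\end{aligned}
$$
The generator's errors are defined by exchanging the models and using $\pi^{-1}$. Let $\operatorname{err}(\pi)$ be the largest of these $4n$ numbers.

Thus $\operatorname{err}(\pi)=0$ means that, after relabeling, every factor satisfies consistency and restrictiveness in both the encoder and generator senses of Shu et al. Equivalently, $S_k$ and $Z_{\pi(k)}$ are almost surely functions of one another for every $k$.

## 4 A Calculus of Neighbors

For observations $y,y'$, put
$$\Delta(y,y')=\{i:s_i(y)\ne s_i(y')\},\qquad \hat\Delta(y,y')=\{j:z_j(y)\ne z_j(y')\}.$$
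They are *oracle $i$-neighbors* if $\Delta=\{i\}$, and *learner $j$-neighbors* if $\hat\Delta=\{j\}$.

A Borel set $G$ is *ample* if $s$ and $z$ are injective on it and the following holds in both models: for every $y\in G$ and every index $i$, the kernel $P_{\setminus i}(y,\cdot)$ gives positive mass to the $i$-neighbors of $y$ in $G$. We consider three properties of an ample set.

**Nesting.** Suppose $y,a,b\in G$ satisfy
$$\Delta(y,a)=\{i\}\subseteq\Delta(y,b),\qquad \hat\Delta(y,b)\subseteq\hat\Delta(y,a). \tag{1}$$
Then $\Delta(y,b)=\{i\}$. If also $\hat\Delta(y,b)=\{j\}$, every learner pattern omitting $j$ is disjoint from $\hat\Delta(y,a)$.

**Adjacency.** Two points of $G$ are oracle neighbors if and only if they are learner neighbors.

**Alignment.** For each $y\in G$ there is an injection $\pi_y:[n]\to[\hat n]$ such that, for all $y'\in G$,
$$\Delta(y,y')=\{i\}\iff\hat\Delta(y,y')=\{\pi_y(i)\}.$$

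> **Calculus of Neighbors** (for two models in $\mathcal H$)
>
> **Nesting rule.** Nesting implies alignment, provided that for any two codes some learner pattern contains exactly one of them.
>
> **Adjacency rule.** Adjacency implies alignment.
>
> **Rigidity rule.** If $\mu=\hat\mu$ and alignment holds on a conull ample set, then $\hat n=n$ and $\operatorname{err}(\pi)=0$ for some permutation $\pi$.

To analyze a supervision method, it therefore suffices to verify nesting or adjacency. The rules are proved in Appendix B.2.

## 5 Formalizing Anonymous Supervision with Guarantees

For match pairing we assume $n\ge2$.

**Separation.** The *margin* of $w$ is
$$\delta(w)=\min_{k\ne l}\ \sum_{I:\,k\in I,\ l\notin I}w_I .$$
We call $w$ *separating* if $\delta(w)>0$. Sharing one uniformly chosen factor and changing one uniformly chosen factor both have margin $1/n$. Sharing a uniformly chosen subset has margin $1/4$.

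**Mixing.** A quantitative guarantee must also account for dependence among factors. A model with at least two factors and weights $w$ is *$(\gamma,\kappa)$-mixing*, where $\gamma>0$ and $\kappa\ge1$, if for every $k$ and all square-integrable $f(S)$ and $f_0(S_k)$,
$$\gamma\,\mathbb E\operatorname{Var}(f\mid S_k)\le\sum_{I\ni k}w_I\,\mathbb E\operatorname{Var}(f\mid S_I), \tag{2}$$
$$\operatorname{Var}f_0(S_k)\le\kappa\,\mathbb E\operatorname{Var}(f_0(S_k)\mid S_{\setminus k}). \tag{3}$$

Independent factors allow $\gamma=\delta(w)$ and $\kappa=1$. More generally, suppose $p$ has a density with values in $[a,b]$, $a>0$, relative to a product law. With $K=b/a$, one may then take $\gamma=\delta(w)/K$ and $\kappa=K$ (Appendix B.1).

## 6 Analysis of Anonymous Supervision Methods

### 6.1 Guarantees from Exact Matching

**Theorem 1.** *Let the oracle and the learner belong to $\mathcal H$.*

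1. **(Anonymous match pairing.)** *Suppose $w$ is separating and $M=\hat M$. Put two codes in the same class when every learner pattern contains both or neither. Then there are exactly $n$ classes, and they can be numbered $B_1,\dots,B_n$ so that $S_k$ and $Z_{B_k}$ are almost surely functions of one another. In particular, if $\hat n\le n$ or $\hat w$ is separating, then $\hat n=n$ and $\operatorname{err}(\pi)=0$ for some $\pi$.*

2. **(Anonymous rank pairing.)** *Suppose the two rank-pairing laws agree, with arbitrary weights. Then there is a bijection $\pi:\{k:w_k>0\}\to\{j:\hat w_j>0\}$ with $\hat w_{\pi(k)}=w_k$. For each such $k$, the variables $S_k$ and $Z_{\pi(k)}$ are almost surely functions of one another and order almost every pair in the same way.*

Without separation, the match-pairing conclusion of Shu et al. still holds for continuous models with generic weights.

**Proposition 1.** *Let both models be continuous and satisfy (H1). Suppose $M=\hat M$ and the positive weights $w_I$ are distinct. Then for each oracle pattern $I$ there is a learner pattern $J$ such that $S_I$ and $Z_J$ are almost surely functions of one another.*

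### 6.2 Guarantees from Approximate Matching

Write $\operatorname{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Theorem 2.** *Let the oracle and the learner be continuous, $(\gamma,\kappa)$-mixing models in $\mathcal H$. If*
$$\operatorname{TV}(M,\hat M)\le\varepsilon<\frac{\gamma}{300\kappa},$$
*then $\hat n=n$, and there is a permutation $\pi$ with*
$$\operatorname{err}(\pi)\le\frac{300\,\kappa\,\varepsilon}{\gamma}.$$
*In particular, if both models have independent factors and margins at least $\delta$, the bound is $300\,\varepsilon/\delta$.*

### 6.3 Limits of the Guarantees

**Theorem 3.**

1. **(The rate is optimal.)** *For every $w$ with margin $\delta>0$ and every $\varepsilon\le\delta/2$, there are two models with independent uniform factors and weights $w$ such that $\operatorname{TV}(M,\hat M)\le\varepsilon$ and $\operatorname{err}(\pi)\ge\varepsilon/\delta$ for every $\pi$.*
2. **(Separation is necessary.)** *For every $w$ with margin zero, there are two such models with $M=\hat M$ and $\operatorname{err}(\pi)\ge1/2$ for every $\pi$.*
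3. **(The support conditions matter.)** *Theorem 1(1) fails if either (H2) or (H3) is omitted.*
4. **(Labels cannot be made anonymous.)** *The law of $(X,S_i)$, with $i$ uniform and hidden, does not guarantee disentanglement in $\mathcal H$.*

Parts 1 and 2 remain true when the patterns are revealed. Hence, for independent continuous factors, hiding the annotation increases the worst-case error at a given matching accuracy by at most an absolute factor.

## 7 Conclusion

Match pairs and rank pairs can identify factors without annotations, independence or smoothness. For match pairs, separation determines whether identification is guaranteed, and the margin determines its stability for independent continuous factors.

Our results concern population distributions and do not supply an efficient training algorithm. Theorem 2 covers only continuous match pairing, and total variation is a demanding distance for these singular pair laws. We leave open the sharp rates for discrete factors, for rank pairing, and for weaker distances.

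# Appendix

Appendix A compares our results with earlier work and credits the tools we use. Appendix B contains all proofs.

## A Connections to Existing Guarantees

**Annotated pairs.** The pair mechanisms, consistency, restrictiveness and zig-zag connectedness come from Shu et al. (2020). Condition (H3) is a measurable form of their intersection rule. Their class allows some discrete supports that (H2) excludes. The example in Appendix B.5 shows that the anonymous guarantee is false on their full class.

**Anonymous pairs.** The closest result is Theorem 1 of Locatello et al. (2020). It assumes independent continuous factors, a diffeomorphic generator, and patterns of one known size. It also requires every singleton to be the intersection of two patterns. These hypotheses imply those of Theorem 1(1).

Their intersection condition is much stronger than separation. For $n\ge4$ it excludes changing one factor at a time, and with $m$ patterns it requires $n\le m(m+1)/2$. Separation is possible whenever $n\le\binom m{\lfloor m/2\rfloor}$: assign the factors distinct $\lfloor m/2\rfloor$-element subsets of the patterns. Such families are the completely separating systems studied by Spencer (1970). A condition of the same form appears for task supports in Lachapelle et al. (2023).

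**Dependent factors.** Von Kügelgen et al. (2021) identify a block that is always shared. Yao et al. (2024) identify the blocks shared by specified views. Ahuja et al. (2022) use sparse additive perturbations. Brehmer et al. (2022) and Li et al. (2025) allow hidden targets in counterfactual pairs generated by causal interventions. These works use continuous factors and smooth generators. Their data mechanisms differ from conditional resampling, and we do not claim to subsume them. Nelson et al. (2026) study near-identifiability in a different setting.

**Hidden ranking criteria.** Pairwise comparisons do not identify general mixtures of permutations (Mao and Wu, 2022). Zhang et al. (2022) prove generic identifiability for certain two-component parametric mixtures. Theorem 1(2) allows any number of criteria by using the support conditions on the factors.

**Borrowed tools.** Recognizing coordinate directions through triangles and squares is classical for product graphs (Imrich and Klavžar, 2000). Conditions such as (H3) arise in the ergodic theory of Gibbs samplers (Berti et al., 2008). Passing from local agreement to a global function by a spectral gap is familiar from agreement testing (Dinur and Kaufman, 2017). Our mixing constants use the decomposition of Efron and Stein (1981) and the comparison argument of Holley and Stroock (1987).

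## B Proofs

### B.1 Assumptions on $\mathcal H$

**Examples.** If $p$ is equivalent to a product of nondegenerate laws, (H1) and (H2) are immediate. Under the product law, conditioning on $S_A$ and then on $S_B$ equals conditioning on $S_{A\cap B}$. This gives (H3), which depends only on null sets.

Now let $p$ have a Lebesgue density that is positive exactly on an open set $U$. Then (H1) holds and (H2) is vacuous. Zig-zag connectedness means that, for all $A,B$, any two points of $U$ agreeing on $C=A\cap B$ are joined by a finite chain in $U$ whose steps each fix $s_A$ or $s_B$.

Let $f$ be a function of both $S_A$ and $S_B$. On each open rational box $R\subseteq U$, the product case gives $f=c_R(s_C)$ almost everywhere. If the $A$-projections or the $B$-projections of $R,R'$ overlap, then $c_R=c_{R'}$ almost everywhere on $R_C\cap R'_C$. Discard a null set of values $t$ of $s_C$ so that these countably many equalities hold pointwise. Covering the points of a chain by boxes shows that $c_R(t)$ is the same for all $R$ with $t\in R_C$. This proves (H3).

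**Mixing constants.** For independent factors, the orthogonal Efron–Stein decomposition $f=\sum_Af_A$ satisfies
$$\mathbb E\operatorname{Var}(f\mid S_I)=\sum_{A\not\subseteq I}\|f_A\|_2^2.$$
If $A$ contains some $l\ne k$, its coefficient on the right of (2) is at least $\delta(w)$. This gives (2), and (3) is an equality with $\kappa=1$.

In general, $\mathbb E\operatorname{Var}(f\mid S_I)=\inf_\varphi\mathbb E(f-\varphi(S_I))^2$. A density in $[a,b]$ changes each such quantity by a factor in $[a,b]$, which gives the constants in Section 5.

Conversely, a continuous mixing model satisfies
$$\gamma\le\delta(w). \tag{4}$$
To see this, use $f=\arctan S_l$ in (2), with $l\ne k$. By (H1), $\mathbb E\operatorname{Var}(f\mid S_k)>0$. The terms with $l\in I$ vanish, and each remaining expected variance is at most $\mathbb E\operatorname{Var}(f\mid S_k)$.

**Two standard facts.** If $f(X)=f(X')$ almost surely for an $I$-pair, then $f$ is almost surely a function of $S_I$, because its conditional law is a point mass. Also, for every Borel set $U$,
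$$P_I(y,U)>0\quad\text{for almost every }y\in U. \tag{5}$$
Indeed, the exceptional set has measure $\mathbb E[P_I(X,U)\mathbf 1\{P_I(X,U)=0\}]=0$.

Each generator and its encoder are inverse bijections between conull Borel sets. We work on these sets throughout.

**Lemma 1.** *Let $V$ have a law absolutely continuous with respect to a product of probability measures whose $r$-th factor is atomless. For any Borel set $E$, almost surely on $\{V\in E\}$, another point of $E$ differs from $V$ exactly in coordinate $r$.*

*Proof.* By Fubini's theorem, the points of $E$ whose $r$-th section is null form a null set. A section of positive measure is infinite. ∎

**Lemma 2.** *Let $s,z$ be injective and $\mu,\hat\mu$ be equivalent on a Borel set $G_0$. Suppose that $G_0$ is conull for both models, or that both models are continuous. Then $G_0$ becomes ample after removal of a null set.*

*Proof.* For almost every $y\in G_0$, the kernel $P_{\setminus i}(y,\cdot)$ gives positive mass to the $i$-neighbors of $y$ in $G_0$. In the conull case, this holds because (H1) and (H2) prevent the conditional law from being a point mass. In the continuous case, that law is atomless and (5) applies. The same holds for the learner.

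Let $G_1$ consist of the points with all these properties. Let $G_{r+1}$ consist of the $y\in G_r$ at which all the kernels $P_{\setminus i},\hat P_{\setminus j}$ give zero mass to $G_0\setminus G_r$. By induction, each $G_0\setminus G_r$ is null. The intersection $\bigcap_rG_r$ is ample. ∎

**Lemma 3.** *Let $G$ be conull and $i\ne k$. For almost every oracle $(\setminus i)$-pair $(y,y')$, one can replace their common $k$-th factor by one new value so that both resulting observations lie in $G$.*

*Proof.* If $p_k$ is atomless, apply Lemma 1 to $(S,S_i')$. By (H1), its law is absolutely continuous with respect to $p_1\otimes\cdots\otimes p_n\otimes p_i$. If $p_k$ has an atom, (H2) shows that $p_k$-almost every replacement works for both observations. Since $p_k$ is not a point mass, one of these values is new. ∎

### B.2 Calculus of Neighbors

We use the *triangle property*: three distinct points that are pairwise neighbors in one model all differ in the same coordinate.

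**Proof of the nesting rule.** Let $\Delta(y,y')=\{i\}$. Choose any $j\in\hat\Delta(y,y')$ and any learner $j$-neighbor $b\in G$ of $y$.

Suppose first that $s_i(b)=s_i(y)$. Since $b\ne y$,
$$\Delta(y',b)=\{i\}\cup\Delta(y,b)\supsetneq\{i\},\qquad \hat\Delta(y',b)\subseteq\hat\Delta(y',y).$$
This contradicts nesting for the triple $(y',y,b)$.

Hence $i\in\Delta(y,b)$, and nesting applies to $(y,y',b)$. It gives $\Delta(y,b)=\{i\}$, and shows that every learner pattern omitting $j$ is disjoint from $\hat\Delta(y,y')$. Since $j$ was arbitrary, every learner pattern contains all of $\hat\Delta(y,y')$ or none of it. By the hypothesis of the rule, this set is a singleton. We have proved:

> (†) An oracle $i$-neighbor of $y$ is a learner $j$-neighbor for some $j$, and all learner $j$-neighbors of $y$ in $G$ are then oracle $i$-neighbors.

Two distinct oracle $i$-neighbors of $y$ form a triangle with $y$ in both models, so they give the same $j$. Call it $\pi_y(i)$. Statement (†) gives the required equivalence and the injectivity of $\pi_y$. ∎

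**Proof of the adjacency rule.** An oracle $i$-neighbor $y'$ of $y$ is a learner $j$-neighbor for some $j$. Any other learner $j$-neighbor of $y$ forms a triangle with $y,y'$ in both models. This proves (†), and the rest is as above. ∎

Under alignment, $y\mapsto\pi_y$ is measurable: $\pi_y(i)$ is the unique code that changes with positive probability under $P_{\setminus i}(y,\cdot)$ restricted to $G$.

**Proof of the rigidity rule.** We first show that $\pi_y=\pi_{y'}$ for almost every $(\setminus i)$-pair. We may assume $y\ne y'$. The equality $\pi_y(i)=\pi_{y'}(i)$ is immediate.

For $k\ne i$, Lemma 3 gives a cycle $y,y',\tilde y',\tilde y$ in $G$ with successive oracle directions $i,k,i,k$. The code $j=\pi_y(k)=\pi_{\tilde y}(k)$ changes on the edge $\tilde yy$, so it must change on another edge of the cycle. Injectivity of $\pi_y$ and $\pi_{\tilde y}$ excludes the edges $yy'$ and $\tilde y'\tilde y$. It therefore changes on $y'\tilde y'$, which gives $\pi_{y'}(k)=j$.

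Thus $\pi_X$ is a function of $S_{\setminus i}$ for every $i$. By (H3), it is almost surely a constant injection $\pi$.

The code $Z_{\pi(k)}$ is unchanged by resampling any $i\ne k$, so (H3) makes it a function of $S_k$. A code outside the range of $\pi$ would be unchanged by every resampling and hence constant, contrary to (H1). So $\pi$ is a bijection.

Finally, resampling the learner's code $\pi(i)$ changes only $S_i$. The learner's (H3) therefore makes $S_k$ a function of $Z_{\pi(k)}$. ∎

**Remark.** These proofs use only three properties of the learner: neighbors exist in every direction, its codes are nonconstant, and (H3) holds. All three survive when groups of codes are merged into vector-valued codes.

### B.3 Exact Guarantee

**Proof of Theorem 1(1).** Since $M=\hat M$, we have $\mu=\hat\mu$ and $T(y,\cdot)=\hat T(y,\cdot)$ for almost every $y$.

Give the observation space the topology induced by $x\mapsto(s(x),z(x))$. It has a countable base of Borel sets. Applying (5) to this base, and then Lemma 2, we obtain a conull ample set $G$ such that, for every $y\in G$:

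- $T(y,\cdot)=\hat T(y,\cdot)$;
- each $P_I(y,\cdot)$ is concentrated on $\{s_I=s_I(y)\}$, and likewise for $\hat P_J$;
- each $P_I(y,\cdot)$ and $\hat P_J(y,\cdot)$ gives positive mass to every neighborhood of $y$.

Merge each class of codes into one code. This does not alter $\hat T$, and any two merged codes are distinguished by a pattern. By the calculus, it suffices to verify nesting.

Take $y,a,b$ satisfying (1). Choose a neighborhood $U$ of $y$ that, for both $c=a$ and $c=b$, avoids the closed sets
$$\{s_k=s_k(c)\}\ \ (k\in\Delta(y,c)),\qquad \{z_j=z_j(c)\}\ \ (j\in\hat\Delta(y,c)).$$
If $I$ meets $\Delta(y,c)$, then $P_I(c,U)=0$. Otherwise $P_I(c,U)=P_I(y,U)$. The same holds for the learner, so
$$\sum_{I\cap\Delta(y,c)=\varnothing}w_IP_I(y,U)\;=\;T(c,U)\;=\sum_{J\cap\hat\Delta(y,c)=\varnothing}\hat w_J\hat P_J(y,U). \tag{6}$$

By (1), the left sum gives $T(b,U)\le T(a,U)$, and the right sum gives the reverse inequality. Every pattern appearing in either sum contributes a positive amount. Hence, in each model, the same patterns appear for $c=a$ and $c=b$.

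For the learner, this gives the second assertion of nesting. For the oracle, suppose $\Delta(y,b)$ contained some $k\ne i$. Separation supplies a pattern containing $k$ and omitting $i$. It would appear for $a$ but not for $b$, a contradiction. Thus $\Delta(y,b)=\{i\}$. ∎

For rank pairing we need one more lemma.

**Lemma 4.** *A model in $\mathcal H$ has a conull set of factor vectors with the following property. For $s,s'$ in this set, put $L_k=(\min(s_k,s_k'),\max(s_k,s_k')]$. Then the indicators $\mathbf 1\{S_k\in L_k\}$, over the indices with $s_k\ne s_k'$, take every combination of values with positive probability.*

*Proof.* Let $C$ index the atomless factors. Repeated use of (H2) shows that $p$ is equivalent to $p_C\otimes\bigotimes_{k\notin C}p_k$. We may therefore treat $C$ and each remaining index separately.

Restrict each coordinate to a conull set on which its distribution function $F_k$ is positive and strictly increasing. Then $0<p_k(L_k)<1$ whenever $s_k\ne s_k'$. This handles the indices outside $C$.

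By (H1), $(F_k(S_k))_{k\in C}$ has a Lebesgue density. Require also that $(F_k(s_k))_{k\in C}$ be a Lebesgue density point of the set where this density is positive. Every orthant at that point then has positive probability within every neighborhood. For $k\in C$ with $s_k\ne s'_k$, the image of $L_k$ is, up to a null set, a nondegenerate interval with endpoint $F_k(s_k)$. The orthants realize all the combinations. ∎

**Proof of Theorem 1(2).** Matching gives $\mu=\hat\mu$ and, for $\mu\otimes\mu$-almost every $(x,y)$,
$$\rho(x,y):=\sum_kw_k\mathbf 1\{s_k(x)\le s_k(y)\}=\sum_j\hat w_j\mathbf 1\{z_j(x)\le z_j(y)\}. \tag{7}$$
Take a conull set of $y$ for which (7) holds for almost every $x$ and Lemma 4 applies in both models. For $y,y'$ in this set,
$$\rho(x,y)-\rho(x,y')=\sum_{k\in\Delta(y,y')}\pm w_k\mathbf 1\{s_k(x)\in L_k\}.$$

Let $R=\{k:w_k>0\}$. By Lemma 4, the number of values that this function of $x$ takes with positive probability is one, two, or at least three, according as $|\Delta(y,y')\cap R|$ is zero, one, or at least two. The same classification holds for the learner.

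The case of one value shows that $S_R$ and $Z_{\hat R}$ are almost surely functions of one another. Conditions (H1)–(H3) pass to marginals. We may thus replace the observation by $S_R$ and assume that all weights are positive.

The case of two values now gives adjacency. Lemma 2 and the calculus yield $\pi$, with $S_k$ and $Z_{\pi(k)}$ functions of one another. For $k$-neighbors, the distance between the two values is both $w_k$ and $\hat w_{\pi(k)}$.

To compare the orders, put
$$\varphi_k(x,y)=\mathbf 1\{s_k(x)\le s_k(y)\}-\mathbf 1\{z_{\pi(k)}(x)\le z_{\pi(k)}(y)\}.$$
By (7), $\sum_kw_k\varphi_k=0$. For almost every $y$, the function $\varphi_k(\cdot,y)$ is therefore a function of both $S_k$ and $S_{\setminus k}$. By (H3), it equals a constant $c(y)$. Ties in the two orders coincide, so $\varphi_k(x,y)=-\varphi_k(y,x)$ almost everywhere. Hence $c(y)=-c(x)$ for almost every independent pair, which forces $c=0$. ∎

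**Lemma 5.** *A continuous model satisfying (H1) has a conull set on which, for all $y,y'$ and with $\Delta=\Delta(y,y')$,*
$$T(y,\cdot)\wedge T(y',\cdot)=\sum_{I\cap\Delta=\varnothing}w_IP_I(y,\cdot),$$
*where $\wedge$ denotes the minimum of measures. Consequently,*
$$\operatorname{TV}(T(y,\cdot),T(y',\cdot))=h(\Delta):=\sum_{I\cap\Delta\ne\varnothing}w_I.$$

*Proof.* For almost every $y$, each $P_I(y,\cdot)$ fixes $s_I$ and gives every other factor an atomless law. Take two such points. The components with $I\cap\Delta=\varnothing$ agree. The other components at $y$ are concentrated on $\bigcup_{i\in\Delta}\{s_i=s_i(y)\}$, which is null for every component at $y'$. ∎

**Proof of Proposition 1.** Take a conull set $G$ on which $T=\hat T$ and the proof of Lemma 5 applies in both models. Fix $y\in G$ with $T(y,G)=1$. For $T(y,\cdot)$-almost every $x$, the agreement sets $A(x)=[n]\setminus\Delta(y,x)$ and $\hat A(x)=[\hat n]\setminus\hat\Delta(y,x)$ are patterns.

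The measures $P_I(y,\cdot)$ are mutually singular. By Lemma 5, the pattern $A(x)$ and the measure $T(y,\cdot)\wedge T(x,\cdot)$ therefore determine one another. The same is true of $\hat A(x)$. So $A$ and $\hat A$ define the same partition, up to $T(y,\cdot)$-null sets.

Restricting $T(y,\cdot)$ to the cells of this partition gives a bijection between patterns with
$$w_IP_I(y,\cdot)=\hat w_J\hat P_J(y,\cdot).$$
The bijection preserves weights. As these are distinct, it does not depend on $y$. Thus oracle $I$-pairs and learner $J$-pairs have the same law. Such a pair shares both $s_I$ and $z_J$, which proves the claim. ∎

### B.4 Approximate Guarantee

**Proof of Theorem 2.** Put $u=\varepsilon/\gamma$. By (4), $\varepsilon\le u$.

*Step 1: alignment on a large set.* We have $\operatorname{TV}(\mu,\hat\mu)\le\varepsilon$. Let $\mathcal X_0$ be the set where both laws have positive density relative to $\mu+\hat\mu$. They are equivalent there, and each gives its complement mass at most $\varepsilon$.

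Put $\eta(y)=\operatorname{TV}(T(y,\cdot),\hat T(y,\cdot))$. Then
$$\int\eta\,d\mu=\operatorname{TV}(\mu\otimes T,\mu\otimes\hat T)\le\operatorname{TV}(M,\hat M)+\operatorname{TV}(\hat\mu,\mu)\le2\varepsilon,$$
and likewise for $\hat\mu$. By Markov's inequality and Lemma 2, there is an ample set $G\subseteq\mathcal X_0\cap\{\eta<\gamma/4\}$, on which Lemma 5 holds for both models, with
$$\mu(G^c),\ \hat\mu(G^c)\le9u.$$

For $y,c\in G$, Lemma 5 gives $|h(\Delta(y,c))-\hat h(\hat\Delta(y,c))|<\gamma/2$. For a triple satisfying (1), it follows that
$$\big[h(\Delta(y,b))-h(\Delta(y,a))\big]+\big[\hat h(\hat\Delta(y,a))-\hat h(\hat\Delta(y,b))\big]<\gamma.$$
Both brackets are nonnegative. By (4), strictly enlarging a singleton increases $h$ or $\hat h$ by at least $\gamma$. This proves nesting, and hence alignment on $G$.

The set $G$ is nonempty, so $n\le\hat n$. By symmetry $n=\hat n$, and each $\pi_y$ is a bijection.

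*Step 2: transport along paths.* Fix $k$. Define
$$F(y)=\big(\pi_y(k),\,z_{\pi_y(k)}(y)\big)$$
on $G$, and give $F$ a fixed value elsewhere.

Let $\Omega$ consist of the pairs in $\mathcal X_0^2$ where both $M$ and $\hat M$ have positive density relative to $M+\hat M$. The restriction to $\mathcal X_0^2$ removes only a null set, so $M(\Omega^c)\le\varepsilon$.

For $t\ge1$, let $E$ be the set of paths $(y_0,\dots,y_t)$ such that $y_0,y_t\in G$, all consecutive pairs lie in $\Omega$, and $s_k$ is constant along the path. The stationary path laws of $T$ and $\hat T$ are equivalent on $E$. Indeed, with $\psi=d\hat\mu/d\mu$ on $\mathcal X_0$ and $\chi=d\hat M/dM$ on $\Omega$, their density ratio there is
$$\psi(y_0)\prod_{r=1}^t\frac{\chi(y_{r-1},y_r)}{\psi(y_{r-1})}\in(0,\infty).$$

We claim that
$$F(y_0)=F(y_t)\quad\text{for almost every path in }E. \tag{8}$$
It suffices to prove this under the learner's law, conditionally on its patterns $J_1,\dots,J_t$. The path is then a function of the initial codes and the newly drawn codes. By (H1), these draws have a joint law absolutely continuous with respect to a product of atomless laws. Altering the initial draw of code $j$ changes that code until it is first resampled, and changes nothing else.

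By Lemma 1, almost every path in $E$ admits, for every $j$, such an alteration $(\tilde y_0,\dots,\tilde y_t)$ that also lies in $E$. Take $j=\pi_{y_0}(k)$. Alignment gives $s_k(\tilde y_0)\ne s_k(y_0)$. Since $s_k$ is constant along both paths, $s_k(\tilde y_t)\ne s_k(y_t)$.

The alteration has therefore reached time $t$. So code $j$ was never resampled, and $z_j(y_0)=z_j(y_t)$. Moreover, $y_t$ and $\tilde y_t$ are learner $j$-neighbors in $G$ that differ in $s_k$. Since $\pi_{y_t}$ is a bijection, alignment gives $\pi_{y_t}(k)=j$. This proves (8).

Only the endpoints of the path had to lie in $G$. This is what avoids a second factor of $1/\gamma$ in the next step.

*Step 3: from paths to share pairs.* Put
$$\lambda=\sum_{I\ni k}w_I,\qquad T_k=\lambda^{-1}\sum_{I\ni k}w_IP_I,\qquad t=\lceil\lambda/\gamma\rceil.$$
By (4), $\lambda\ge\gamma$, so $t\le2\lambda/\gamma$.

Let $Y_0,\dots,Y_t$ be the stationary chain with kernel $T_k$. It keeps $s_k$ fixed, and its law is absolutely continuous with respect to the path law of $T$. Each consecutive pair has law at most $M/\lambda$. By (8),
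$$\Pr[F(Y_0)\ne F(Y_t)]\le2\mu(G^c)+t\varepsilon/\lambda\le20u.$$

On $L^2(\mu)$, the operator $T_k$ is an average of orthogonal projections and fixes all functions of $S_k$. By (2), its spectrum on their orthogonal complement lies in $[0,1-\gamma/\lambda]$. Since $(1-\gamma/\lambda)^t\le1/2$,
$$\langle f,(1-P_{\{k\}})f\rangle\le2\langle f,(1-T_k^t)f\rangle.$$

Sum this inequality over the indicators of the cells of a finite partition of the range of $F$. The two sums of inner products are the probabilities that the corresponding pairs fall in different cells. Refining the partitions to separate points gives
$$\Pr[F(X)\ne F(X')]\le40u\quad\text{for a }\{k\}\text{-pair}.$$

We can generate $X'$ from $S_k$ and a uniform variable independent of $X$. Fixing a suitable value of that variable gives a measurable $\varphi=(\varphi_1,\varphi_2)$ with $\Pr[F(X)\ne\varphi(S_k)]\le40u$. Thus
$$W=\{y\in G:F(y)=\varphi(s_k(y))\}\quad\text{satisfies}\quad\mu(W^c)\le49u.$$

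*Step 4: one permutation.* If both members of a $(\setminus k)$-pair lie in $G$, they have the same value of $\pi_y(k)$. Hence $\varphi_1(S_k)$ differs across such a pair with probability at most $98u$.

Sum (3) over the indicators of the values of $\varphi_1$. Two independent copies of $\varphi_1(S_k)$ then differ with probability at most $98\kappa u$. Its most likely value, which we call $\pi(k)$, has probability at least $1-98\kappa u$. Therefore
$$G_k=W\cap\{\varphi_1(s_k)=\pi(k)\}\quad\text{satisfies}\quad\mu(G_k^c)\le147\kappa u.$$

On $G_k$ we have $\pi_y(k)=\pi(k)$ and $z_{\pi(k)}=\varphi_2(s_k)$. A $\{k\}$-pair inside $G_k$ thus shares $z_{\pi(k)}$, and a $(\setminus k)$-pair inside $G_k$ shares $z_{\setminus\pi(k)}$. It follows that $c_k,r_k\le294\kappa u$.

Exchanging the models gives a map $\hat\pi$ and sets $\hat G_j\subseteq G$ with $\hat\mu(\hat G_j^c)\le147\kappa u$, on which $\pi_y^{-1}(j)=\hat\pi(j)$. It also gives the same bounds for the generator's errors relative to $\hat\pi$. Finally,
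$$\mu\big((G_k\cap\hat G_{\pi(k)})^c\big)\le294\kappa u+\varepsilon<1.$$
A point of this intersection shows that $\hat\pi(\pi(k))=k$. So $\pi$ is a permutation with inverse $\hat\pi$, and $\operatorname{err}(\pi)\le300\kappa u$. ∎

### B.5 Impossibility Results

**Proof of Theorem 3.**

*Parts 1 and 2.* Let $(k,l)$ attain the minimum $\delta=\delta(w)$. Let $X=S$ be uniform on $[0,1)^n$. For $\theta\in[0,1/2]$, put
$$Z_k=S_k+\tfrac12\mathbf 1\{S_l<\theta\}\pmod 1,\qquad Z_i=S_i\quad(i\ne k).$$
This map is an involution preserving the uniform law, so it defines a learner with independent uniform codes. Give the learner the weights $w$.

Unless $k\in I$ and $l\notin I$, the variables $S_I$ and $Z_I$ determine one another, and the two $I$-pair laws agree. In the remaining case, the laws agree on the event that $S_l,S_l'$ lie on the same side of $\theta$. The complementary event has probability $q=2\theta(1-\theta)$ under both. Thus $\operatorname{TV}(M,\hat M)\le\delta q$, and the same bound holds when $I$ is observed.

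If $\pi(k)=k$, then $c_k=q$. Otherwise $c_k=1$. Choose $q=\varepsilon/\delta$ for part 1 and $q=1/2$ for part 2.

*Part 3, without (H2).* Take five equally likely observations arranged in a path. The oracle embeds the path in $\mathbb Z^3$ by positive unit steps in directions $1,2,3,1$. The learner uses directions $1,2,1,3$.

Both models satisfy (H1) and are zig-zag connected. They satisfy (H3), because a function of $S_A$ is precisely a function that changes only on steps with direction in $A$.

Let both models resample one uniformly chosen coordinate. Both kernels move to each adjacent point of the path with probability $1/6$ and otherwise stay put. Hence $M=\hat M$. However, $S_1$ changes on steps $\{1,4\}$, whereas the codes change on $\{1,3\}$, $\{2\}$ and $\{4\}$. No set of codes is equivalent to $S_1$.

*Part 3, without (H3).* Let $X=S$ be uniform on $[0,1]^2\cup[2,3]^2$, and use the patterns $\{1\},\{2\}$ with equal weights in both models. Let $Z=S$ on the first square and $Z=(S_2,S_1)$ on the second. Conditions (H1) and (H2) hold and the pair laws agree. Neither code is a function of a single factor.

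*Part 4.* Let $X=S$ be uniform on $[0,1]^2$. Let $Z=S$ when $S_1+S_2<1$, and $Z=(S_2,S_1)$ otherwise. Then $Z$ is uniform, and the unordered pair of labels at each observation is unchanged. The anonymous labeling laws agree, although neither code is a function of a single factor. ∎
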